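\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Pieq}{\Pi_{\rm eq}}
\newcommand{\td}{\tilde\delta}

\title{A Short Proof of the Finite-Sample Guarantee for\\
Decentralized Q-Learning in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Ma, Ba\c{s}ar and Birge bounded the number of samples that decentralized
Q-learning needs to reach a Markov perfect equilibrium of a weakly acyclic
stochastic game. Their proof imports a long analysis of single-agent
asynchronous Q-learning. We give a short proof of the whole theorem, including
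the single-agent part, with the same phase lengths, step sizes and logarithmic
factors. The main tool is a potential function that weights a high power of the
error in each entry of the Q-table by the expected wait until that entry is next
updated. It contracts in expectation at every step, up to a small additive term,
so Markov's inequality is the only tail bound needed.
\end{abstract}

\section{Introduction.}

In a stochastic game (Shapley~\cite{shapley}), several agents jointly control a
Markov chain, and each collects her own rewards. Learning is fully decentralized
when an agent sees only the states, her own actions and her own rewards. The
difficulty is that her environment changes while the others learn.

Arslan and Y\"uksel~\cite{ay} dealt with this by freezing all policies during
long \emph{exploration phases}. Within a phase each agent runs Q-learning.
Between phases she moves, with some inertia, to an estimated best reply. They
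proved asymptotic convergence to equilibrium in weakly acyclic games. The main
theorem of Gao et al.~\cite[Theorem~1]{gao} specifies how many phases suffice,
and how long they should be.

The proof in~\cite{gao} passes through six lemmas and a recursion for the
probability of equilibrium. Its hardest step, the accuracy of Q-learning within
a phase, is quoted from Li et al.~\cite[Theorem~1]{li}. The proof of that result
splits the error into three parts and bounds the accumulated noise. It then
controls visit counts by a concentration inequality for Markov chains, and
finishes with an induction over epochs. This paper replaces those steps by a
single drift inequality.

\subsection{Contributions.}

\begin{itemize}
\item We prove the required Q-learning bound in about a page
(Lemma~\ref{lem:drift}). Let $D_t(x)$ be the error at the state-action pair $x$,
and let $h_x(x_t)$ be the expected time to reach $x$ from the current pair
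$x_t$. For suitable constants $W$ and $q$, the potential is
\[
\Psi_t=\sum_x\bigl(W+h_x(x_t)\bigr)\,|D_t(x)|^q .
\]
While an entry waits, its weight falls by one per step on average. When it is
updated, its weight jumps, and the contraction of its error pays for the jump.
No epochs, visit counts, auxiliary iterates or union bound over time are used.
The lemma also allows random rewards and a nonzero initial table. Both occur in
the game, whereas~\cite[Theorem~1]{li} is stated for deterministic rewards and a
zero table.

\item We deduce the theorem of Gao et al., with explicit constants
(Theorem~\ref{thm:main}), from one entrywise comparison with the exact best
reply process. We also correct a rounding issue in the original statement, which
arises only for failure probabilities above $3/4$.
\end{itemize}

\subsection{Related Work.}

\subsubsection{Learning in Weakly Acyclic Games.}
The best reply process with inertia is due to Young~\cite{young}. The plan of
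showing that Q-learning imitates it comes from Arslan and Y\"uksel~\cite{ay} and
was made quantitative in~\cite{gao}. We keep this plan. Lemma~\ref{lem:gap} and
the constant $\hat p$ below are taken from these two papers, and we prove again
what we use. Yongacoglu et al.~\cite{yay} also analyze a learning algorithm
through an idealized Markov chain on policies. Lemma~\ref{lem:brpi} uses the
classical decomposition by the first success run
(Feller~\cite[Chapter~XIII]{feller}).

\subsubsection{Asynchronous Q-learning.}
Chen et al.~\cite{chen} use a Lyapunov function, namely a Moreau envelope that
smooths the maximum norm by an $\ell_p$ norm. They obtain a mean-square sample
complexity that is cubic in the inverse of the least stationary probability;
linear dependence is needed here. Correcting for Markovian noise by Poisson's
equation is classical (Benveniste et al.~\cite{bmp}), and our weights solve such
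an equation. For recent tail bounds in general stochastic approximation, see
Agrawal et al.~\cite{amz}, who combine these two devices, and
Chandak~\cite{chandak}.

Hitting times and Kac's formula are applied to Q-learning by Peng~\cite{peng}.
For a zero initial table and a different step size, that paper obtains a sharper
rate than the one needed here. Its proof combines variance-dependent Bellman
envelopes, Freedman's inequality, auxiliary linear recursions and a particle
driven by the time-reversed chain. What the present paper adds is to place
forward hitting times directly in a high-moment potential, so that noise,
asynchrony and initial error are handled in one calculation.

\subsection{Organization.}
Section~\ref{sec:pre} sets up the game and treats the exact best reply process.
Section~\ref{sec:main} states the algorithm and the theorem, and then gives the
proof. Section~\ref{sec:con} concludes. Appendix~\ref{sec:app} contains an
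example about the form of the statement; the proof does not use it.

\section{Preliminaries.}\label{sec:pre}

\subsection{Stochastic games.}

There are $N\ge2$ agents and a finite state space $\Scal$. Agent $i$ has a
finite action set $\Acal^i$, a discount factor $\gamma^i\in(0,1)$ and rewards
$r^i(s,a)\in[0,r^i_{\max}]$, where $a=(a^i,a^{-i})$ is the joint action. The
next state has law $P[\,\cdot\mid s,a]$. Let $\Pi^i$ be the set of maps
$\Scal\to\Acal^i$, and let $\Pi=\prod_i\Pi^i$. Write $A=\max_i|\Acal^i|$,
$\bar\gamma=\max_i\gamma^i$ and $\underline\gamma=\min_i\gamma^i$. Throughout,
$\|\cdot\|$ is the maximum norm.

If the other agents draw $a^{-i}$ from a law $\varphi(s)$ in state $s$, then
agent $i$ faces the Bellman operator
\[
(\Tcal^i_\varphi Q)(s,a^i)=\E_{a^{-i}\sim\varphi(s)}\Bigl[r^i(s,a)
+\gamma^i\sum_{s'}P[s'\mid s,a]\max_{u\in\Acal^i}Q(s',u)\Bigr].
\]
It is affine in $\varphi$ and a $\gamma^i$-contraction in $Q$. Its fixed point
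$Q^i_\varphi$ has entries in $[0,r^i_{\max}/(1-\gamma^i)]$. By dynamic
programming, the deterministic best replies to $\pi^{-i}$ form the set
\[
\Pi^i_{\pi^{-i}}=\bigl\{\hat\pi^i\in\Pi^i:\
Q^i_{\pi^{-i}}(s,\hat\pi^i(s))=\max_uQ^i_{\pi^{-i}}(s,u)\text{ for all }s\bigr\}.
\]
The set $\Pieq$ of deterministic Markov perfect equilibria consists of those
$\pi\in\Pi$ with $\pi^i\in\Pi^i_{\pi^{-i}}$ for all $i$.

Let $\bar\zeta$ be the least nonzero value of
$|Q^i_{\pi^{-i}}(s,u)-Q^i_{\pi^{-i}}(s,u')|$ over all $i,s,u,u'$ and
$\pi\in\Pi$. We assume that a nonzero value exists, since otherwise
$\Pieq=\Pi$. In particular, some agent has at least two actions.

\subsection{Weakly acyclic games.}

A \emph{strict best reply step} changes the policy of a single agent, who was
not best replying, to a deterministic best reply. The game is \emph{weakly
acyclic} if such steps can lead from every $\pi\in\Pi$ to $\Pieq$. Let $L\ge1$
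be the largest number of steps needed, over all starting points.

Fix inertias $\lambda^i\in(0,1)$. The \emph{inertial update of $\pi^i$ toward} a
nonempty set $C\subseteq\Pi^i$ keeps $\pi^i$ if $\pi^i\in C$. Otherwise it keeps
$\pi^i$ with probability $\lambda^i$, and draws uniformly from $C$ with
probability $1-\lambda^i$. In the \emph{best reply process with inertia}, all
agents independently make this update toward $\Pi^i_{\pi^{-i}}$. Let $M$ be its
transition matrix on $\Pi$, and put
\[
\theta=\min_j\Bigl\{\frac{1-\lambda^j}{|\Pi^j|}\prod_{i\ne j}\lambda^i\Bigr\}
\le\frac12,\qquad \hat p=\theta^L .
\]

\begin{lemma}\label{lem:brpi}
In a weakly acyclic game,
$M^m(\pi,\Pieq)\ge\dfrac{m\hat p}{L+m\hat p}$ for all $\pi\in\Pi$ and $m\ge L$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:brpi}]
Let $\sigma:\Pi\to\Pi$ fix each equilibrium and move every other policy one step
along a shortest path to $\Pieq$. Then $M(\pi,\sigma(\pi))\ge\theta$ for all
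$\pi$. We can therefore run the process with independent coins of heads
probability $\theta$, applying $\sigma$ on heads and the residual kernel on
tails. Equilibria are absorbing, so a run of $L$ heads puts the process in
$\Pieq$ for good.

Let $u$ be the probability that $m$ tosses contain no such run. It suffices to
show that $u\le1/(1+m\hat p/L)$. For $L=1$ this holds because
$u=(1-\hat p)^m$. Let $L\ge2$. The first run starts at toss $1$ with probability
$\hat p$. It starts at toss $j\in\{2,\dots,m-L+1\}$ if the first $j-2$ tosses
contain no run and are followed by one tail and $L$ heads. This has probability
at least $u(1-\theta)\hat p\ge u\hat p/L$. Summing gives
$1-u\ge\hat p+(m-L)u\hat p/L\ge um\hat p/L$.
\end{proof}

\section{Decentralized Q-learning in the tabular setting.}\label{sec:main}

The algorithm of~\cite{ay}, in the form studied in~\cite{gao}, replaces the sets
$\Pi^i_{\pi^{-i}}$ by estimates. Phase $k=0,1,\dots$ occupies the times
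$t_k\le t<t_{k+1}=t_k+T_k$, where $t_0=0$. Its length $T_k$ and its step sizes
$\eta^i_k$ are fixed when it begins. All random choices use fresh, independent
randomness.

\medskip
\noindent\textbf{Algorithm 1} (agent $i$). Fix an experimentation probability
$\rho\in(0,1)$, a tolerance $\zeta^i>0$ and a compact set
$\mathbb Q^i\subset\mathbb R^{\Scal\times\Acal^i}$. Start from any
$\pi^i_0\in\Pi^i$ and $Q^i_0\in\mathbb Q^i$. In phase $k$, do the following.
\begin{enumerate}
\item At each time $t$, \emph{experiment} with probability $\rho$ by drawing
$a^i_t$ uniformly from $\Acal^i$, and otherwise play $a^i_t=\pi^i_k(s_t)$. Then
change one entry of the table:
\[
Q^i_{t+1}(s_t,a^i_t)=(1-\eta^i_k)Q^i_t(s_t,a^i_t)
+\eta^i_k\bigl[r^i(s_t,a_t)+\gamma^i\max_uQ^i_t(s_{t+1},u)\bigr].
\]
\item At the end of the phase, obtain $\pi^i_{k+1}$ by the inertial update of
$\pi^i_k$ toward
\[
\Pi^i_{k+1}=\bigl\{\hat\pi^i\in\Pi^i:\ Q^i_{t_{k+1}}(s,\hat\pi^i(s))\ge
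\max_uQ^i_{t_{k+1}}(s,u)-\zeta^i/2\text{ for all }s\bigr\}.
\]
\item Project the table onto $\mathbb Q^i$ for use in the next phase.
\end{enumerate}

Write $\bar\pi$ for the randomized joint policy played in step~1 when the
baseline policy is $\pi$. We work under the two assumptions of~\cite{gao}.

\begin{assumption}\label{as:reach}
For some $H\ge1$ and $\kappa>0$, any state can be reached from any state in $H$
steps with probability at least $\kappa$, under a suitable sequence of joint
actions.
\end{assumption}

\begin{assumption}\label{as:aper}
The state chain is aperiodic under each $\bar\pi$.
\end{assumption}

Every joint action has positive probability under $\bar\pi_k$. Hence, in phase
$k$, each of the $N$ Markov chains $(s_t,a^i_t)$ is irreducible and aperiodic.
Let $\mu_{\min,k}$ be the least stationary probability in any of them. Let
$t_{{\rm mix},k}\ge1$ be the first time at which all of them, from every
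starting pair, are within total variation distance $1/4$ of stationarity.

Let $\varphi^{-i}_\pi$ be the law of $a^{-i}$ under $\bar\pi^{-i}$, given that
at least one agent other than $i$ experiments. Define
\[
\Gamma=\max_{i}\max_{\pi,\pi'\in\Pi}
\bigl\|\Tcal^i_{\varphi^{-i}_{\pi'}}Q^i_{\pi^{-i}}-Q^i_{\pi^{-i}}\bigr\|,
\qquad
\epsilon=\min\Bigl\{\frac{\bar\zeta}{16},\frac1{2(1-\underline\gamma)}\Bigr\}.
\]
Finally, fix a scale $R\ge1$ such that $r^i_{\max}+(1-\bar\gamma)\|Q\|\le R$ for
all $i$ and all $Q\in\mathbb Q^i$.

\begin{theorem}[Gao et al.~\cite{gao}]\label{thm:main}
Let all agents run Algorithm~1 in a weakly acyclic game that satisfies
Assumptions~\ref{as:reach} and~\ref{as:aper}. Take constants
$0<c_1\le\bar\gamma^2/(216R^2)$ and $c_0\ge32\log_2(4R)/c_1$. Given
$\delta\in(0,1)$, let $\td\in(0,1)$ solve
\begin{equation}\label{eq:delta}
1-\delta=\Bigl(\frac{(1-\td)\hat p}{\td+(1-\td)\hat p}-\td\Bigr)(1-\td).
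\end{equation}
Suppose that, for every agent $i$ and phase $k$, we have $\zeta^i=\bar\zeta/2$
and
\begin{subequations}
\begin{gather}
T_k\ge\frac{c_0}{\mu_{\min,k}}
\Bigl\{\frac1{(1-\bar\gamma)^5\epsilon^2}+\frac{t_{{\rm mix},k}}{1-\bar\gamma}\Bigr\}
\log\Bigl(\frac{NL|\Scal|AT_k}{\td}\Bigr)
\log\Bigl(\frac1{(1-\bar\gamma)^2\epsilon}\Bigr),\label{eq:T}\\
K\ge\tilde nL,\qquad\text{where }
\tilde n=\frac{(1-\td)^2\hat p-\td^2}{[\td+(1-\td)\hat p]^2\,\td},\label{eq:K}\\
\eta^i_k=\frac{c_1}{\log(NL|\Scal||\Acal^i|T_k/\td)}
\min\Bigl\{\frac{(1-\bar\gamma)^4\epsilon^2}{\bar\gamma^2},
\frac1{t_{{\rm mix},k}}\Bigr\},\label{eq:eta}\\
\bigl(1-(1-\rho)^{N-1}\bigr)\Gamma\le(\bar\zeta/8-\epsilon)(1-\bar\gamma).
\label{eq:rho}
\end{gather}
\end{subequations}
Then $P[\pi_k\in\Pieq]\ge1-\delta$ for all $k\ge\max\{K,L\}$. If $\delta\le3/4$,
then $K\ge L$ holds automatically.
\end{theorem}

The statement differs from that of~\cite{gao} in three ways. First, the value of
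$\rho$ prescribed there is the case of equality in~\eqref{eq:rho}. Second,
$c_0$ and $c_1$ are left unspecified there. Ours can be taken to be numerical
when $r^i_{\max}\le1$, the sets $\mathbb Q^i$ are bounded by $1/(1-\bar\gamma)$,
and $\bar\gamma\ge1/2$. Third, the condition $k\ge L$ is absent there, because
the proof treats $\tilde n$ as an integer. Appendix~\ref{sec:app} shows that the
conclusion can fail for $k<L$ when $\delta$ is close to $1$, and that no single
pair of constants serves all games.

\subsection{Proof of Theorem~\ref{thm:main}.}

We begin with the weights of the potential. Let $G$ be an irreducible transition
matrix on a finite set $\Xcal$, with stationary law $\mu$ and
$\mu_{\min}=\min_x\mu(x)$. Let $\tau\ge1$ be an integer with
$d_{\rm TV}(G^\tau(z,\cdot),\mu)\le1/4$ for all $z$. Let $h_x(z)$ be the
expected time to reach $x$ from $z$, with $h_x(x)=0$. Kac's formula says that
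the mean return time to $x$ is $1/\mu(x)$ (see~\cite[Section~1.5]{lp}).
Conditioning on the first step therefore gives
\begin{equation}\label{eq:kac}
(Gh_x)(z)=h_x(z)-1+\frac{\mathbf 1\{z=x\}}{\mu(x)}.
\end{equation}
The following bound on the weights is standard.

\begin{lemma}\label{lem:hit}
We have $h_x(z)\le2\tau/\mu(x)$ for all $x,z\in\Xcal$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Let $z$ maximize $h_x$. Iterating~\eqref{eq:kac} gives
$G^\tau h_x(z)\ge h_x(z)-\tau$ and $G^\tau h_x(x)\le\tau/\mu(x)-\tau$. Any two
rows of $G^\tau$ are within total variation distance $1/2$, so
\[
h_x(z)-\tau/\mu(x)\le G^\tau h_x(z)-G^\tau h_x(x)\le h_x(z)/2.\qedhere
\]
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:drift}
Let $(x_t)$ be a Markov chain with matrix $G$ with respect to a filtration
$(\Fcal_t)$. Let $D_t\in\mathbb R^{\Xcal}$ be adapted, with $\|D_0\|\le B$.
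Suppose that step $t$ changes only the entry $x_t$, according to
\[
D_{t+1}(x_t)=(1-\eta)D_t(x_t)+\eta(y_t+w_t),
\]
where $\eta,\gamma\in(0,1)$, $|y_t|\le\gamma\|D_t\|$, $|w_t|\le B$ and
$\E[w_t\mid\Fcal_t]=0$. If $0<\epsilon\le B/2$, $\ell\ge1$, and
\begin{equation}\label{eq:cond}
\eta\ell\le\min\Bigl\{\frac{(1-\gamma)^2\epsilon^2}{72B^2},\frac1\tau\Bigr\},
\qquad
T\ge\frac{32}{(1-\gamma)\eta\mu_{\min}}\log\frac{2B}\epsilon,
\end{equation}
then $P[\|D_T\|>\epsilon]\le24e^{-\ell}/(\eta\mu_{\min})\le Te^{-\ell}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Put
\[
\alpha=\eta\ell,\qquad\beta=\frac{1-\gamma}2,\qquad q=\frac\ell\beta,\qquad
W=\frac4{\alpha\mu_{\min}},\qquad
\Psi_t=\sum_{x}\bigl(W+h_x(x_t)\bigr)|D_t(x)|^q .
\]
By Lemma~\ref{lem:hit} and~\eqref{eq:cond}, all weights $W+h_x(x_t)$ lie in
$[W,2W]$. Also $|\Xcal|\le1/\mu_{\min}\le W$. Since
$6W\le24/(\eta\mu_{\min})\le T$, it suffices to bound the probability by
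$6We^{-\ell}$, and we may assume that $We^{-\ell}\le1/2$. Write $\E_t$ for
expectation given $\Fcal_t$.

\emph{Waiting entries.} If $x\ne x_t$, the error at $x$ does not change,
and~\eqref{eq:kac} gives
\begin{equation}\label{eq:idle}
\E_t\bigl[(W+h_x(x_{t+1}))|D_{t+1}(x)|^q\bigr]=(W+h_x(x_t)-1)|D_t(x)|^q .
\end{equation}

\emph{The updated entry.} Let $x=x_t$. By symmetry, assume that $D_t(x)\ge0$.
Set
\[
c=\max\{D_t(x),\ (1-\beta)\|D_t\|,\ \epsilon/2\}.
\]
Since $\gamma\le(1-\beta)^2$, we have $|y_t|\le(1-\beta)c$. Hence
\[
D_{t+1}(x)\le(1-\eta\beta)c+\eta w_t,\qquad
-D_{t+1}(x)\le\eta(1-\beta)c-\eta w_t .
\]
The first bound exceeds the second by
$(1-\eta)c+2\eta w_t\ge\epsilon/4-2\eta B\ge0$, so it bounds $|D_{t+1}(x)|$.
Using $1+u\le e^u$, we obtain
\[
|D_{t+1}(x)|^q\le c^qe^Y,\qquad\text{where }
Y=\alpha\Bigl(\frac{w_t}{\beta c}-1\Bigr).
\]
Here $\E_tY=-\alpha$ and $|Y|\le3\alpha B/(\beta\epsilon)$, so~\eqref{eq:cond}
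gives $Y^2\le\alpha/2\le1/144$. Thus $e^Y\le1+Y+Y^2\le2$ and
$\E_te^Y\le1-\alpha/2$. By~\eqref{eq:kac} and the choice of $W$,
\[
\E_t\bigl[(W+h_x(x_{t+1}))e^Y\bigr]
\le W\Bigl(1-\frac\alpha2\Bigr)+2\Bigl(\frac1{\mu(x)}-1\Bigr)\le W-1 .
\]
Bound the maximum $c^q$ by the sum of its three terms, and use
$(1-\beta)^q\le e^{-\ell}\le1/(2W)$. This gives
\begin{equation}\label{eq:active}
\E_t\bigl[(W+h_x(x_{t+1}))|D_{t+1}(x)|^q\bigr]
\le(W-1)|D_t(x)|^q+\tfrac12\|D_t\|^q+W(\epsilon/2)^q .
\end{equation}

\emph{The drift.} Add~\eqref{eq:active} and the identities~\eqref{eq:idle},
recalling that $h_{x_t}(x_t)=0$. We get
\[
\E_t\Psi_{t+1}\le\Psi_t-\frac12\sum_x|D_t(x)|^q+W(\epsilon/2)^q
\le\Bigl(1-\frac1{4W}\Bigr)\Psi_t+W(\epsilon/2)^q .
\]
We have $\Psi_0\le2W^2B^q$, and the condition on $T$ reads
$T\ge4Wq\log(2B/\epsilon)$. Therefore
\[
W\,\E\|D_T\|^q\le\E\Psi_T\le2W^2B^qe^{-T/(4W)}+4W^2(\epsilon/2)^q
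\le6W^2(\epsilon/2)^q .
\]
Markov's inequality and $q\ge2\ell$ now give
$P[\|D_T\|>\epsilon]\le6W2^{-q}\le6We^{-\ell}$.
\end{proof}

We return to the game, under the hypotheses of Theorem~\ref{thm:main}. Below,
$Q^i_{t_{k+1}}$ is the table at the end of phase $k$, before projection. An
accurate table identifies the best replies exactly.

\begin{lemma}\label{lem:gap}
If $\|Q^i_{t_{k+1}}-Q^i_{\bar\pi_k^{-i}}\|\le\epsilon$, then
$\Pi^i_{k+1}=\Pi^i_{\pi_k^{-i}}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Write $Q=Q^i_{\pi_k^{-i}}$. The operator $\Tcal^i_{\bar\pi_k^{-i}}$ is a mixture
of $\Tcal^i_{\pi_k^{-i}}$, which fixes $Q$ and has weight $(1-\rho)^{N-1}$, and
of $\Tcal^i_{\varphi^{-i}_{\pi_k}}$. By contraction and~\eqref{eq:rho},
\[
\|Q^i_{\bar\pi_k^{-i}}-Q\|
\le\frac{\|\Tcal^i_{\bar\pi_k^{-i}}Q-Q\|}{1-\bar\gamma}
\le\frac{(1-(1-\rho)^{N-1})\Gamma}{1-\bar\gamma}
\le\frac{\bar\zeta}8-\epsilon .
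\]
So the table is within $\bar\zeta/8$ of $Q$. In each state, an action that
maximizes $Q$ then falls short of the table's maximum by at most $\bar\zeta/4$,
and any other action falls short by at least $3\bar\zeta/4$. The test in step~2
has threshold $\zeta^i/2=\bar\zeta/4$, so it accepts exactly the maximizers.
\end{proof}

Lemmas~\ref{lem:drift} and~\ref{lem:gap} let us compare the algorithm with the
matrix $M$.

\begin{lemma}\label{lem:compare}
Let $\mathcal H_k$ be the history at the start of phase $k$. For all
$\pi\in\Pi$,
\[
P[\pi_{k+1}=\pi\mid\mathcal H_k]\ge(1-\td^3/L)\,M(\pi_k,\pi).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Condition on $\mathcal H_k$, count time from the start of the phase, and fix
$i$. Let $x_t=(s_t,a^i_t)$. Let $\Fcal_t$ record $x_t$ and all earlier play, but
not $a^{-i}_t$. Put $\bar Q=Q^i_{\bar\pi_k^{-i}}$ and $D_t=Q^i_t-\bar Q$. Then
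step~1 is the recursion of Lemma~\ref{lem:drift}, with $\eta=\eta^i_k$ and
\begin{align*}
y_t&=\gamma^i\bigl(\max_uQ^i_t(s_{t+1},u)-\max_u\bar Q(s_{t+1},u)\bigr),\\
w_t&=r^i(s_t,a_t)+\gamma^i\max_u\bar Q(s_{t+1},u)-\bar Q(x_t).
\end{align*}
The Bellman equation for $\bar Q$ says that $\E[w_t\mid\Fcal_t]=0$. Take
\[
\gamma=\bar\gamma,\qquad B=\frac R{1-\bar\gamma},\qquad\tau=t_{{\rm mix},k},\qquad
\ell=3\log\frac{NL|\Scal||\Acal^i|T_k}{\td}\ge1 .
\]
Then $|y_t|\le\gamma\|D_t\|$, $|w_t|\le B$, $\|D_0\|\le B$ and
$\epsilon\le B/2$. The first condition in~\eqref{eq:cond} follows
from~\eqref{eq:eta} and $3c_1\le\bar\gamma^2/(72R^2)$. The second follows
from~\eqref{eq:T} and the choice of $c_0$, because~\eqref{eq:eta} and
$(1-\bar\gamma)\epsilon\le1/2$ give
\[
\frac1\eta\le\frac\ell{3c_1}\Bigl\{\frac1{(1-\bar\gamma)^4\epsilon^2}+\tau\Bigr\},
\qquad
\log\frac{2B}\epsilon\le\log_2(4R)\,\log\frac1{(1-\bar\gamma)^2\epsilon}.
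\]
So the hypothesis of Lemma~\ref{lem:gap} fails for agent $i$ with probability at
most $T_ke^{-\ell}\le\td^3/(NL)$. With probability at least $1-\td^3/L$ it holds
for all agents. This event is determined before the random choices of step~2,
and on it those choices have law $M(\pi_k,\cdot)$.
\end{proof}

It remains to count phases. Put $b=\td+(1-\td)\hat p$, so that
$\max\{\td,\hat p\}\le b\le1$. The definition of $\tilde n$
and~\eqref{eq:delta} can be rewritten as
\begin{equation}\label{eq:id}
1+\tilde nb=\frac{(1-\td)\hat p}{b\td},\qquad
1-\delta=\tilde nb\td(1-\td).
\end{equation}
The second identity gives $\tilde n\ge4(1-\delta)$, so $K\ge L$ when
$\delta\le3/4$. The first gives
$\tilde n+1\le(1+\tilde nb)/b\le1/(b\td)\le\td^{-2}$.

Let $k\ge\max\{K,L\}$, and set $m=\max\{L,\lceil\tilde nL\rceil\}$. Then
$m\le k$ and $m\le L(\tilde n+1)\le L/\td^2$. Let $\nu_j$ be the law of $\pi_j$,
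viewed as a row vector. Lemma~\ref{lem:compare} gives
$\nu_{j+1}\ge(1-\td^3/L)\nu_jM$ entrywise, and hence
\[
\nu_k\ge(1-\td^3/L)^m\,\nu_{k-m}M^m\ge(1-\td)\,\nu_{k-m}M^m .
\]
By Lemma~\ref{lem:brpi} and~\eqref{eq:id},
\[
P[\pi_k\in\Pieq]\ge\frac{(1-\td)\tilde n\hat p}{1+\tilde n\hat p}
\ge\frac{(1-\td)\tilde n\hat p}{1+\tilde nb}=\tilde nb\td\ge1-\delta .
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Conclusions.}\label{sec:con}

The tabular guarantee of Gao et al.\ follows from a one-step drift inequality
and a comparison with the best reply process. The sampling chain enters only
through its mean hitting and return times, and the mixing time serves only to
bound the former. The argument relies on each step changing one entry of the
table, so it does not address the results of~\cite{gao} on linear function
approximation. We do not know whether a similar potential gives the sharper
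dependence on $1-\gamma$ obtained in~\cite{peng}.

\appendix
\section{On the statement of Theorem~\ref{thm:main}.}\label{sec:app}

Consider a game with one state and two agents, each with actions $\{0,1\}$. For
a parameter $z\in(0,1/2]$, let $\gamma^i=z$, $\lambda^i=1/2$ and
$\mathbb Q^i=\{0\}$. Agent~2 earns $1$ if she plays $0$. Agent~1 earns $z$ at
$(0,0)$ and $1$ at $(1,1)$. All other rewards are zero. The only equilibrium is
$(0,0)$, and
\[
L=2,\quad\hat p=1/64,\quad\bar\zeta=z,\quad\epsilon=z/16,\quad\Gamma=1/2,\quad
t_{{\rm mix},k}=1,\quad\mu_{\min,k}=\rho/2 .
\]
Take $\rho=z(1-z)/8$, the value prescribed in~\cite{gao}.
Equation~\eqref{eq:delta} gives $\delta\le\td/b+2\td\le66\td$, and $\tilde n>0$
gives $\td<\sqrt{\hat p}=1/8$. Fix any constants $c_0,c_1>0$.

\emph{The conclusion can fail for $k<L$.} Let $z=1/2$ and $\pi_0=(1,1)$.
By~\eqref{eq:id}, $\tilde n\to0$ as $\delta\to1$, so we can fix $\delta<1$ for
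which $K=1$ satisfies~\eqref{eq:K}. Now let $T_0\to\infty$. The step size $\eta$
is then of order $1/\log T_0$. Apply Lemma~\ref{lem:drift} with
$\ell=\eta^{-1/2}$, and then Lemma~\ref{lem:gap}. With probability tending to
one, agent~1 recognizes her action as a best reply and keeps it. Hence
$P[\pi_1\in\Pieq]\to0$, although $1-\delta>0$.

\emph{The constants must depend on the game.} Let $z\to0$ with $\delta=z^3$, and
choose an admissible $T_k$ that is polynomial in $1/z$. Then $\eta$ is of order
$1/\log(1/z)$, so $4z<\eta<1$ for small $z$. All table entries stay in $[0,2]$,
so agent~1's entry for action $0$ never exceeds $3z$. With probability at least
$\rho^2/4$, a phase ends with the joint action $(1,1)$. Her entry for action $1$
is then at least $\eta$, so only action $1$ passes the test in step~2, and it is
her next policy with probability at least $1/2$. Thus, for small $z$,
$P[\pi_k\notin\Pieq]\ge\rho^2/8>\delta$ for every $k\ge1$.

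\end{document}
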